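# Sharp Rates and a Computational Gap for Expert Slopes in Gaussian-gated Mixture of Experts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing parameter rates for the over-specified Gaussian-gated mixture of experts treat the covariate dimension $d$ as a constant. We determine, jointly in $d$ and the sample size $n\gtrsim d$, how accurately the data can certify the slopes of $m\ge2$ experts that share one Voronoi cell. The optimal radius is
$$(d/n)^{1/4}+d^{1/(4m)}\,n^{-1/(2m)},$$
with no logarithmic factor, for any number of true experts and any gate locations. In polynomial time we attain
$$(d/n)^{1/4}+\min\{n^{-1/(4m)},\ d^{1/4}n^{-1/(2m)}\}.$$
We prove that polynomials of degree $D$ cannot improve this radius by more than a factor of order $D^{1/4}$, and we give a similar bound for statistical queries. The two radii agree when $m=2$. When $m\ge3$ they differ by a factor as large as $d^{(m-1)/(4m)}$. Both come from one mechanism: an unseen spread of the gates and an unseen spread of the responses multiply to produce a hidden slope. The response direction is known, so only the first factor depends on dimension and computation.

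## 1 INTRODUCTION

The Gaussian-gated mixture of experts (GMoE) [18] attaches a linear regression to each component of a Gaussian mixture of covariates. Its slopes describe the effect of the covariates within latent groups. When the model has more components than needed, several experts can imitate a single one while having different slopes. We ask how large this difference can be before the data reveal it, and before an efficient algorithm reveals it.

**Related literature.** Nguyen, Nguyen, Nguyen and Ho [12] studied this model through Voronoi losses [10]. Up to logarithms, they reported the slope rate $n^{-1/4}$ when all gate locations are non-zero, and a rate governed by a polynomial system related to [7] when a location vanishes. Thai et al. [14] use the second rate at every location. Zhang and Zhang [19] proved that these systems have order $2m$, and identified gaps in the statistical arguments of [12]. Nguyen, Le, Rinaldo and Ho [11] obtained inverse bounds for Gaussian mixtures with explicit dependence on separation. These later results lead to the slope rate $n^{-1/(2m)}$ when $d$ is fixed, and we claim no priority for that case.

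In growing dimension, location mixtures with known covariance have the additive rate $(d/n)^{1/4}+n^{-1/(4k-2)}$, which is attained in polynomial time [5]. The term $(d/n)^{1/4}$ also occurs in mixed regression [2]. With unknown covariances, Diakonikolas, Kane and Stewart [3] hid a Gauss–Hermite quadrature along a random direction to obtain statistical query lower bounds. See [17] for the same quadrature in minimax bounds, and [4] for hidden directions in regression. Our main example is the construction of [3] along a direction that is only partly hidden. We analyze it with the low-degree method [8] and a moment argument from [1].

**GMoE setting.** An atom $\theta=(c,\Gamma,a,b,\nu)$ defines the law $P_\theta$ of $Z=(X,Y)\in\mathbb R^d\times\mathbb R$ by
$$X\sim N(c,\Gamma),\qquad Y\mid X\sim N(a^\top X+b,\nu).$$
We call $(c,\Gamma)$ the gate, $e=(a,b,\nu)$ the expert and $a$ the slope. A mixing measure $G$ with atoms $\theta_i$ and weights $\pi_i$ defines $P_G=\sum_i\pi_iP_{\theta_i}$.

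Fix $k>k_0\ge1$ and $B\ge2$, and put $M=k-k_0+1$. Let $\Theta_B$ be the set of atoms with $\|c\|,\|a\|,|b|\le B$, and with $\nu$ and all eigenvalues of $\Gamma$ in $[1/B,B]$. We use two classes.

- The exact class $\mathcal E_B$ consists of measures with $k_0$ atoms in $\Theta_B$, weights at least $1/B$, and experts at mutual distance at least $1/B$.
- The over-specified class $\mathcal O$ consists of measures with at most $k$ atoms in $\Theta_{2B}$ and weights at least $\beta$. No separation is assumed.

Here $\beta\in(0,p_*/B]$ is fixed, where $p_*$ is the least weight of a standard normal Gauss–Hermite rule with at most $k$ nodes. The proofs in [12] also use a weight floor. We do not assume bounded covariates, since a Gaussian gate has unbounded support.

**Certified estimation.** A rate at a fixed $G_0\in\mathcal E_B$ has no meaningful lower bound by itself, because an estimator can discard the spare components. An inverse bound says more: every $G\in\mathcal O$ that is compatible with the data has slopes near those of $G_0$. We therefore study estimators that report $k_0$ experts together with radii that are valid over all of $\mathcal O$, and that may abstain if the data do not support such a report. This is an instance of honest adaptive confidence sets [6]. Section 2 gives the definition.

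**Theoretical challenges.** The joint density $F$ of $P_\theta$ satisfies
$$\frac{\partial F}{\partial a}=\Gamma\frac{\partial^2F}{\partial c\,\partial b}+c\,\frac{\partial F}{\partial b}.\tag{1}$$
Thus the exterior interaction that [12] found at $c=0$ is present at every $c$. It couples $d$ gate directions with one response direction, and these are observed with different accuracies. A single density distance does not record this difference. Indeed, replacing $1/n$ by $d/n$ in the fixed-dimensional rate gives $(d/n)^{1/(2m)}$, which for $m\ge3$ is neither of our two rates. We must control the two kinds of direction separately, in each cell, without knowing $G_0$.

**Overall contributions.** We treat two settings, summarized in Table 1.

**1. Unrestricted computation.** We find the optimal radius up to constants, simultaneously for all cell sizes $m\ge2$ and all $n\gtrsim d$ (Theorem 1).

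**2. Polynomial time.** We construct an efficient certified estimator and match its radius with low-degree and statistical query lower bounds (Theorem 2). These bounds are unconditional for those two classes of methods. They are evidence, not a proof, of hardness for all polynomial-time algorithms.

| Range of $n$ | Unrestricted | Polynomial time |
|---|---|---|
| $d$ to $d^{m/(m-1)}$ | $(d/n)^{1/4}$ | $(d/n)^{1/4}$ |
| $d^{m/(m-1)}$ to $d^{(m-1)/(m-2)}$ | $(d/n)^{1/4}$ | $n^{-1/(4m)}$ |
| $d^{(m-1)/(m-2)}$ to $d^m$ | $d^{1/(4m)}n^{-1/(2m)}$ | $n^{-1/(4m)}$ |
| above $d^m$ | $d^{1/(4m)}n^{-1/(2m)}$ | $d^{1/4}n^{-1/(2m)}$ |

*Table 1: Slope radii for a cell of size $m\ge3$. For $m=2$, every entry is $(d/n)^{1/4}$.*

**Practical implication.** A good fit by $k_0$ experts does not exclude a Simpson's paradox, in which a reported group is a union of subgroups whose slopes all differ from the reported one. Excluding a difference of size $\varepsilon$ takes order $d\varepsilon^{-4}+\sqrt d\,\varepsilon^{-2m}$ observations. For the efficient methods considered here it takes order $d\varepsilon^{-4}+\min\{\varepsilon^{-4m},d^{m/2}\varepsilon^{-2m}\}$. Allowing one spare expert creates no computational gap, while allowing two does.

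**Paper organization.** Section 2 gives definitions and tools. Section 3 states the theorems, and Section 4 works out an example. Section 5 concludes. Complete proofs are in the appendices.

**Notation.** The norm $\|\cdot\|$ is Euclidean for vectors and the operator norm for matrices. Constants, including those in $\lesssim$, $\asymp$, $O(\cdot)$ and the word "bounded", depend only on $k,B,\beta$ unless stated otherwise. They never depend on $n$ or $d$. We write $Pf=\int f\,dP$, and $P_n$ for an empirical measure. The probabilists' Hermite polynomials are $\mathrm{He}_s$. Running time counts real arithmetic operations for fixed $k,B,\beta$.

## 2 PRELIMINARIES

We first recall the algebraic input. Define $h_s$ by $\exp(\mu\lambda+v\lambda^2/2)=\sum_sh_s(\mu,v)\lambda^s/s!$. Then $\mathbb E\,\mathrm{He}_s(U)=h_s(\mu,v)$ for $U\sim N(\mu,1+v)$. We call $|\mu|+|v|^{1/2}$ the *spread* of $U$.

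**Lemma 1** (Zhang and Zhang [19, Section 2]). *If $p_1,\dots,p_m>0$ and the real numbers $\mu_i,v_i$ satisfy $\sum_ip_ih_s(\mu_i,v_i)=0$ for $1\le s\le2m$, then all $\mu_i$ and $v_i$ vanish.*

The case $m=1$ is immediate. We have $h_s(t\mu,t^2v)=t^sh_s(\mu,v)$, so compactness gives a quantitative form. For $m\le k$, $p_i\in[\beta,1]$ and $\Delta\le1$,
$$\max_{1\le s\le2m}\Big|\sum_ip_ih_s(\mu_i,v_i)\Big|\lesssim\Delta\quad\Longrightarrow\quad\max_i\big(|\mu_i|+|v_i|^{1/2}\big)\lesssim\Delta^{1/(2m)}.\tag{2}$$

The next result provides a pilot estimate. Its proof is in Appendix B.3. Li and Liang [9] earlier obtained a nearly linear dependence on $d$ for noiseless mixed regression with component-specific covariances.

**Proposition 1** (Pilot estimation). *Let $n\ge C_0d$ for a large constant $C_0$. There is a polynomial-time algorithm that outputs a list of boundedly many elements of $\mathcal E_{2B}$ with the following property. Under each $G_0\in\mathcal E_B$, with probability at least $0.95$, some element has all weights and atoms within $O(\sqrt{d/n})$ of those of $G_0$, after relabeling.*

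**Voronoi cells.** Fix radii $r_1\le\dots\le r_M$. We say that $\tilde G\in\mathcal E_{2B}$ *covers* $G\in\mathcal O$ if the atoms of $G$ can be partitioned into non-empty cells $\mathcal A_1,\dots,\mathcal A_{k_0}$ such that
$$\|e_i-\tilde e_j\|\le\frac1{8B}\quad\text{and}\quad\|a_i-\tilde a_j\|\le r_{|\mathcal A_j|}\qquad\text{for all }i\in\mathcal A_j.$$
The first condition forces the $\mathcal A_j$ to be the Voronoi cells generated by the experts of $\tilde G$.

A *certified estimator* takes $n$ independent observations and either abstains or outputs some $\tilde G\in\mathcal E_{2B}$.

- It is *valid* if, under every $G\in\mathcal O$, the probability that it outputs a $\tilde G$ that does not cover $G$ is at most $0.1$.
- It is *responsive at $G_0$* if it abstains with probability at most $0.1$ under $G_0$.

An inverse bound that holds uniformly over $\mathcal E_{2B}$ yields such an estimator: fit $k_0$ and $k$ components, and abstain unless the two fitted densities are close. Lower bounds on $r_m$ therefore limit all such arguments.

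## 3 SLOPE ESTIMATION RATES

From now on $n\ge C_0d$ for a large constant $C_0$. For $2\le m\le M$ and $D\in\{1,2,\dots,\infty\}$, define
$$\varepsilon_m(D)=\Big(\frac dn\Big)^{1/4}+n^{-1/(4m)}\min\Big\{1,\ \frac{d^m}{n\,(D\wedge d)^{m-1}}\Big\}^{1/(4m)}.$$
The two rates in the abstract are $\varepsilon_m(\infty)$ and $\varepsilon_m(1)$.

### 3.1 Unrestricted Computation

**Theorem 1.**

*(a) If a valid certified estimator is responsive at some $G_0\in\mathcal E_B$, then $r_m\gtrsim\varepsilon_m(\infty)$ for all $2\le m\le M$.*

*(b) There is a valid certified estimator that is responsive at every $G_0\in\mathcal E_B$ and has $r_1\asymp\sqrt{d/n}$ and $r_m\asymp\varepsilon_m(\infty)$ for all $2\le m\le M$.*

The proof is in Appendix A. Part (a) applies even to an estimator designed for one known $G_0$, whereas part (b) does not use knowledge of $G_0$. Hence the optimal radius has the same order at every point of $\mathcal E_B$, whether or not a gate location vanishes.

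The proof of (a) uses validity only at $G_0$ and at the nearby measures of Theorem 2(a). It therefore also gives a local minimax lower bound for estimators that never abstain.

### 3.2 Polynomial Time

**Theorem 2.**

*(a) Let $G_0\in\mathcal E_B$, $2\le m\le M$ and $1\le D\le\infty$. There are measures $G_u\in\mathcal O$, indexed by unit vectors $u\in\mathbb R^d$, each obtained by replacing the first atom of $G_0$ with at most $m$ atoms. Every new atom satisfies*
$$\|e_i-e_1^0\|\le\frac1{8B},\qquad\|a_i-a_1^0\|\gtrsim\varepsilon_m(D).$$
*Let $u$ be uniform on the sphere, and put $\mathbb P=P_{G_0}^{\otimes n}$ and $\mathbb Q=\mathbb E_uP_{G_u}^{\otimes n}$. Then every polynomial $f$ of total degree at most $D$ in the data satisfies*
$$|\mathbb E_{\mathbb Q}f-\mathbb E_{\mathbb P}f|\le\tfrac14\sqrt{\mathrm{Var}_{\mathbb P}f}.\tag{3}$$
*If $D=\infty$, this also holds for every bounded measurable $f$. If $D$ is finite and even, then every measurable $g:\mathbb R^{d+1}\to[0,1]$ satisfies*
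$$\Pr_u\big(|P_{G_u}g-P_{G_0}g|>\sqrt{D/n}\big)\le10^{-D}.\tag{4}$$

*(b) There is a polynomial-time valid certified estimator that is responsive at every $G_0\in\mathcal E_B$ and has $r_1\asymp\sqrt{d/n}$ and $r_m\asymp\varepsilon_m(1)$ for all $2\le m\le M$.*

The proof is in Appendix A. We make three observations.

**(i)** A valid responsive estimator with $r_m$ below a small multiple of $\varepsilon_m(D)$ distinguishes $\mathbb P$ from $\mathbb Q$. By (3), degree-$D$ polynomials do not separate these laws. Since $\varepsilon_m(D)\ge D^{-1/4}\varepsilon_m(1)$, part (b) matches this barrier up to constants for bounded $D$, and up to logarithms for polylogarithmic $D$.

**(ii)** Consider an algorithm that makes at most $10^{D-1}$ adaptive statistical queries with tolerance $\sqrt{D/n}$. By (4) and a union bound, the exact answers under $G_0$ are also admissible answers under $G_u$ with probability at least $0.9$.

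**(iii)** For $m\ge3$, the ratio $\varepsilon_m(1)/\varepsilon_m(\infty)$ diverges exactly when $d\to\infty$ and $n/d^{m/(m-1)}\to\infty$. It has order $d^{(m-1)/(4m)}$ for $n\ge d^m$. The gap thus opens as the sample grows.

### 3.3 Proof Sketch

**Lower bound.** We split one true component along a line that has length $\delta$ in a random covariate direction and length $\eta$ in the response direction. We reduce the covariance along the same line, so that all moments of degree below $2m$ are preserved. Every slope then moves by order $\delta\eta$. The response direction is known, which forces $\eta\lesssim n^{-1/(4m)}$. The covariate direction must be found, so $\delta$ can be much larger. A second construction, with two opposite slope changes, gives the term $(d/n)^{1/4}$.

**Upper bound.** No other configuration does better, because of the following identity. Let $(U,R)$ be jointly Gaussian with means $\mu,\mu'$, variances $1+v,1+v'$ and covariance $\alpha$. If $U$ and $R$ have spreads at most $\delta$ and $\eta$, then
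$$\mathbb E[\mathrm{He}_2(U)\mathrm{He}_2(R)]=2\alpha^2+4\mu\mu'\alpha+(\mu^2+v)(\mu'^2+v')\ \ge\ \alpha^2-5\delta^2\eta^2.\tag{5}$$
Take $U$ to be a standardized covariate direction and $R$ a standardized residual. Over all directions, the weighted sum of the left side over a cell is a quadratic form in a $d\times d$ matrix, which we estimate to accuracy $\sqrt{d/n}$. The slope error is therefore $O((d/n)^{1/4}+\delta\eta)$. We bound $\eta$ in a subspace of bounded dimension. We bound $\delta$ either by searching all directions or by an eigenvalue computation.

## 4 AN EXAMPLE

Let $k_0=1$, $X\sim N(c^0,I)$, and let $Y\sim N(0,1)$ be independent of $X$. Take nodes $\tau_l\in\{-\sqrt3,0,\sqrt3\}$ with weights $1/6,2/3,1/6$. For a unit vector $u$, set
$$c_l=c^0+\tau_l\delta u,\quad\Gamma=I-\delta^2uu^\top,\quad a=-\frac{\delta\eta}{1-\delta^2}u,\quad b_l=\tau_l\eta-a^\top c_l,\quad\nu=1-\frac{\eta^2}{1-\delta^2}.$$
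The three experts have the same non-zero slope. Nevertheless, all moments of $(X,Y)$ up to degree five are those of the independent pair.

Let $n=d^3$ and $\eta\asymp d^{-1/4}$, with small constants throughout. Taking $\delta\asymp d^{-1/6}$ hides a slope of order $d^{-5/12}$ from every test. Taking $\delta\asymp1$ hides a slope of order $d^{-1/4}$ from polynomials of bounded degree. Both orders are optimal, and both exceed $(d/n)^{1/4}=d^{-1/2}$.

Now fix $d$ and let $\delta=\eta\to0$. By (7) below, the total variation distance to the true law is $O(\delta^6)$, while $\|a\|^2\asymp\delta^4$. This holds for every $c^0$. The loss in [12, Theorem 1] contains the squared slope error, so the total variation bound stated there fails for cells of size three. The linear independence used in its proof is contradicted by (1).

## 5 CONCLUSION

We have determined the optimal certified accuracy of over-specified GMoE slopes in every dimension. We have also given a polynomial-time procedure that meets the low-degree and statistical query barriers. The two answers separate once a cell contains three experts. We have not shown that $\varepsilon_m(D)$ is attainable in time roughly $\exp(D)$ for intermediate $D$. Removing the weight floor and finding the dependence on $k$ also remain open.

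## References

[1] M. Brennan, G. Bresler, S. Hopkins, J. Li and T. Schramm. Statistical query algorithms and low degree tests are almost equivalent. *COLT*, 2021.

[2] Y. Chen, X. Yi and C. Caramanis. A convex formulation for mixed regression with two components: minimax optimal rates. *COLT*, 2014.

[3] I. Diakonikolas, D. Kane and A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *FOCS*, 2017.

[4] I. Diakonikolas, W. Kong and A. Stewart. Efficient algorithms and lower bounds for robust linear regression. *SODA*, 2019.

[5] N. Doss, Y. Wu, P. Yang and H. Zhou. Optimal estimation of high-dimensional Gaussian location mixtures. *Annals of Statistics*, 2023.

[6] E. Giné and R. Nickl. *Mathematical Foundations of Infinite-Dimensional Statistical Models*. Cambridge University Press, 2016.

[7] N. Ho and X. Nguyen. Convergence rates of parameter estimation for some weakly identifiable finite mixtures. *Annals of Statistics*, 2016.

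[8] D. Kunisky, A. Wein and A. Bandeira. Notes on computational hardness of hypothesis testing: predictions using the low-degree likelihood ratio. arXiv:1907.11636.

[9] Y. Li and Y. Liang. Learning mixtures of linear regressions with nearly optimal complexity. *COLT*, 2018.

[10] T. Manole and N. Ho. Refined convergence rates for maximum likelihood estimation under finite mixture models. *ICML*, 2022.

[11] H. Nguyen, D. Le, A. Rinaldo and N. Ho. Separation-dependent minimax rates for finite location-scale Gaussian mixtures. arXiv:2612.46005.

[12] H. Nguyen, T. Nguyen, K. Nguyen and N. Ho. Towards convergence rates for parameter estimation in Gaussian-gated mixture of experts. *AISTATS*, 2024. arXiv:2305.07572.

[13] E. Richard and A. Montanari. A statistical model for tensor PCA. *NeurIPS*, 2014.

[14] T. Thai, T. Nguyen, D. Do, N. Ho and C. Drovandi. Model selection for Gaussian-gated Gaussian mixture of experts using dendrograms of mixing measures. arXiv:2505.13052.

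[15] K. Tikhomirov. Sample covariance matrices of heavy-tailed distributions. *IMRN*, 2018. arXiv:1606.03557.

[16] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[17] Y. Wu and P. Yang. Optimal estimation of Gaussian mixtures via denoised method of moments. *Annals of Statistics*, 2020.

[18] L. Xu, M. Jordan and G. Hinton. An alternative model for mixtures of experts. *NeurIPS* 7, 1995.

[19] Y. Zhang and Q. Zhang. Solving the Ho–Nguyen conjecture for Gaussian mixtures: applications to mixtures of experts. arXiv:2610.27265.

## A PROOF OF MAIN RESULTS

We begin with conventions. The distance between two Gaussians is $\|\mu-\mu'\|+\|\Sigma-\Sigma'\|$. A Gaussian is *regular* if $\|\mu\|\le B'$ and the eigenvalues of $\Sigma$ lie in $[1/B',B']$. We choose $B'=B'(B)$ so that every $P_\theta$ with $\theta\in\Theta_{2B}$ is regular. On regular Gaussians, the map between $(\mu,\Sigma)$ and $\theta$ is bi-Lipschitz uniformly in $d$, because it consists of boundedly many products and inverses of bounded, well-conditioned matrices.

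For a subspace $W\subset\mathbb R^{d+1}$, let $w$ be the coordinates of the projection of $z=(x,y)$ in an orthonormal basis of $W$. Let $P^W$ be the law of $w$ under $P$. Marginals of regular Gaussians are regular, and enlarging $W$ does not decrease the distance between two marginals.

Let $d_K$ be the supremum distance between distribution functions on $W$. If $\dim W=q$, integration by parts gives $|(P-Q)g|\le d_K(P,Q)\,\|\partial_1\cdots\partial_qg\|_{L^1}$ for every Schwartz function $g$.

"With high probability" means with any prescribed constant probability below one, at the cost of larger constants. We use three standard bounds [16], each valid with high probability under $G\in\mathcal O$.

- For a fixed $W$ of bounded dimension, $d_K(P_n^W,P_G^W)\lesssim n^{-1/2}$.
- Uniformly over all $W$ of bounded dimension and all their bases, $d_K(P_n^W,P_G^W)\lesssim\sqrt{d/n}$. This holds because intersections of boundedly many half-spaces have VC dimension $O(d)$.
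- For a fixed bounded function $\chi$ and $\bar z=(1,z)$, we have $\|(P_n-P_G)(\chi\bar z\bar z^\top)\|\lesssim\sqrt{d/n}$.

### A.1 Proof of the Lower Bounds

**Step 1 - Reduction to a moment bound.** Standardize an observation from the true atom $j$ by
$$\zeta=\Big((\Gamma_j^0)^{-1/2}(x-c_j^0),\ \big(y-(a_j^0)^\top x-b_j^0\big)/\sqrt{\nu_j^0}\Big).$$
Under $G_0$, the vector $\zeta\sim N(0,I)$ is independent of the label $J$. We define $G_u$ by changing the law of $\zeta$ given $J=1$ to a Gaussian mixture $Q_u$.

Let $\ell_u\in L^2(N(0,I))$ be the density of $Q_u$ relative to $N(0,I)$, and let $\ell_{u,s}$ be its component of Hermite degree $s$. Put
$$K(u,u')=\sum_{s\ge1}|\langle\ell_{u,s},\ell_{u',s}\rangle|.$$
We claim that (3) and (4) follow from
$$\big(\mathbb E\,K(u,u')^t\big)^{1/t}\le\frac{t}{100\,n}\qquad\text{for all integers }1\le t\le D,\tag{6}$$
where $u$ and $u'$ are independent and uniform.

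Indeed, the likelihood ratio of the labeled sample is
$$L=\mathbb E_u\prod_{i=1}^n\Big(1+\mathbf 1\{J_i=1\}\sum_{s\ge1}\ell_{u,s}(\zeta_i)\Big).$$
Expand the product. Terms with different patterns of degrees are orthogonal. Let $L^{\le D}$ be the sum of the terms of total degree at most $D$. Each such term involves at most $D$ observations, so
$$\|L^{\le D}-1\|_2^2\le\sum_{t=1}^{D\wedge n}\binom nt\mathbb EK^t\le\sum_{t\ge1}(3/100)^t<\frac1{16}.$$
Given the labels, a polynomial $f$ of degree at most $D$ in the data is a polynomial of degree at most $D$ in the $\zeta_i$. Hence $\mathbb E_{\mathbb Q}f-\mathbb E_{\mathbb P}f=\langle f-\mathbb E_{\mathbb P}f,L^{\le D}-1\rangle$, and Cauchy–Schwarz gives (3). If $D=\infty$, then $L^{\le D}=L$ and any bounded $f$ is allowed.

For (4), let $\hat g$ be $g$ in the standardized coordinates of the first atom. Then $\Delta_u:=P_{G_u}g-P_{G_0}g=\pi_1^0\langle\hat g,\ell_u-1\rangle$, with $\|\hat g\|_2\le1$. For even $D$,
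$$\mathbb E_u\Delta_u^D\le\big\|\mathbb E_u(\ell_u-1)^{\otimes D}\big\|_2\le(\mathbb EK^D)^{1/2}\le\Big(\frac D{100n}\Big)^{D/2}.$$
Markov's inequality gives (4).

In the next two steps, $\kappa>0$ is a small constant. We use the spherical moment bound $\mathbb E\langle u,u'\rangle^{2s}\le\min\{1,2s/d\}^s$.

**Step 2 - A common hidden slope.** Let $(\tau_l,p_l)_{l\le m}$ be the $m$-point Gauss–Hermite rule. Set
$$\eta=\kappa n^{-1/(4m)},\qquad\delta=\kappa\min\Big\{1,\frac{d^m}{n(D\wedge d)^{m-1}}\Big\}^{1/(4m)},\qquad v=(\delta u,\eta),$$
and $Q_u=\sum_lp_lN(\tau_lv,\,I-vv^\top)$. For $\lambda\in\mathbb R^{d+1}$,
$$Q_u\exp\big(\lambda^\top\zeta-\|\lambda\|^2/2\big)=\sum_{s\ge0}\bar h_s\frac{(v^\top\lambda)^s}{\sqrt{s!}},\qquad\bar h_s=\sum_lp_l\frac{\mathrm{He}_s(\tau_l)}{\sqrt{s!}}.$$
Therefore $\langle\ell_{u,s},\ell_{u',s}\rangle=\bar h_s^2\langle v,v'\rangle^s$, where $v'=(\delta u',\eta)$.

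Exactness of the quadrature gives $\bar h_s=0$ for $1\le s<2m$. Cramér's bound $|\mathrm{He}_s(\tau)|\lesssim\sqrt{s!}\exp(\tau^2/4)$ gives $|\bar h_s|\lesssim1$. Since $|\langle v,v'\rangle|\le2\kappa^2\le1/2$,
$$K(u,u')\lesssim|\langle v,v'\rangle|^{2m}\lesssim\eta^{4m}+\delta^{4m}\langle u,u'\rangle^{2m}.\tag{7}$$
For $t\le D$, Minkowski's inequality now gives
$$(\mathbb EK^t)^{1/t}\lesssim\eta^{4m}+\delta^{4m}\frac{t\,(D\wedge d)^{m-1}}{d^m}\le\frac{2\kappa^{4m}t}n.$$
Thus (6) holds for small $\kappa$. In each component, regressing the last coordinate on the others gives the slope $-\delta\eta u/(1-\delta^2)$. Its norm has the order of the second term of $\varepsilon_m(D)$.

**Step 3 - Two opposite slopes.** Let $\gamma=\kappa(d/n)^{1/4}$. Let $Q_u$ be the equal mixture of the two centered Gaussians with covariances
$$\begin{pmatrix}I&\pm\gamma u\\ \pm\gamma u^\top&1\end{pmatrix}.$$
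The generating function is now $\cosh(\gamma\,u^\top\lambda_x\,\lambda_y)$, where $\lambda=(\lambda_x,\lambda_y)$. Hence
$$K(u,u')=\sum_{s\ge1}\gamma^{4s}\langle u,u'\rangle^{2s}\le2\gamma^4\langle u,u'\rangle^2.$$
It follows that $(\mathbb EK^t)^{1/t}\le4\kappa^4t/n$, which gives (6). The slopes are $\pm\gamma u$, of the order of the first term of $\varepsilon_m(D)$.

**Step 4 - Conclusion.** Use the construction that corresponds to the larger term of $\varepsilon_m(D)$. A standardized slope $a'$ corresponds to the original slope $a_1^0+\sqrt{\nu_1^0}\,(\Gamma_1^0)^{-1/2}a'$, so the displacement has order $\varepsilon_m(D)$. All new atoms are within $O(\kappa)$ of $\theta_1^0$, and their weights are at least $p_*/B\ge\beta$. For small $\kappa$, this proves Theorem 2(a).

For Theorem 1(a), take $D=\infty$. Suppose that $\tilde G$ covers both $G_0$ and $G_u$, and label it so that $\|\tilde e_j-e_j^0\|\le1/(8B)$. The experts of $\tilde G$ are $1/(2B)$-separated, so the first cell of $G_u$ consists exactly of the new atoms. Their slopes are then within $r_m+r_1\le2r_m$ of $a_1^0$.

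Consequently, if $r_m$ is below a small multiple of $\varepsilon_m(\infty)$, no $\tilde G$ covers both measures. Let $f$ be the conditional probability, given the data, that the estimator outputs a $\tilde G$ covering $G_0$. Then $\mathbb E_{\mathbb P}f\ge0.8$ and $\mathbb E_{\mathbb Q}f\le0.1$, which contradicts (3). ∎

### A.2 Proof of the Upper Bounds

We need two lemmas, proved in Appendix B. Their constants may also depend on $q$ and $\sigma$. The first isolates one cell using only the coordinates in $W$. It assumes no closeness outside $W$, which matters because an efficient procedure may have no useful control of the gates.

**Lemma 2** (Selectors). *Let $N_1,\dots,N_r$, with $r\le k$, be regular Gaussians on $W$ at mutual distance at least $\sigma$, where $\dim W\le q$. There are functions $\psi_1(w),\dots,\psi_r(w)$ such that*
$$\big|P(\psi_jf)-\mathbf 1\{j=l\}Pf\big|\lesssim\mathrm{dist}(P^W,N_l)^{2k+1}$$
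*for all $j,l$, every regular Gaussian $P$ on a space containing $W$, and every product $f$ of at most $2k$ affine functions whose coefficient vectors have bounded norm. Each $\psi_j$ is a linear combination, with bounded coefficients, of monomials of degree at most $6k$ multiplied by densities of the $N_l$.*

The second lemma is a fixed-dimensional inverse bound of the kind in [11, 14].

**Lemma 3.** *Let $H=\sum_{j\le k_0}\pi_j^HN_j$, with the $N_j$ as in Lemma 2. Let $F=\sum_i\pi_iF_i$ be a mixture of at most $k$ regular Gaussians on $W$. Suppose that all weights are at least $\beta$ and that $d_K(F,H)\le\Delta$, where $\Delta$ is below a small constant. Then the components of $F$ split into non-empty cells $\mathcal A_j$ such that $|\sum_{i\in\mathcal A_j}\pi_i-\pi_j^H|\lesssim\Delta$ and*
$$\|\mu(F_i)-\mu(N_j)\|^2+\|\Sigma(F_i)-\Sigma(N_j)\|\lesssim\Delta^{1/|\mathcal A_j|}\qquad(i\in\mathcal A_j).$$
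*If $\mathcal A_j=\{i\}$, then $\mathrm{dist}(F_i,N_j)\lesssim\Delta$.*

**Step 1 - The estimators.** Apply Proposition 1 to half of the sample. Condition on its output, and let $P_n$ be the empirical measure of the other half. For a candidate $\tilde G$ in the list, write $\tilde P=\sum_j\tilde\pi_j\tilde P_j$ for its law, and put
$$\xi_j=\tilde\Gamma_j^{-1/2}(x-\tilde c_j),\qquad\rho_j=(y-\tilde a_j^\top x-\tilde b_j)/\sqrt{\tilde\nu_j}.$$
Let $W$ be spanned by the response axis and the vectors $(\tilde a_j,0)$. Then $\dim W\le k_0+1$, and each $\rho_j$ is an affine function of $w$.

Under $\tilde P_j^W$, regressing $y$ on the projected covariates returns $\tilde e_j$. This operation is Lipschitz, so the $\tilde P_j^W$ are $\sigma$-separated with $\sigma\gtrsim1$. Let $\psi_j$ be their selectors. With large constants $C_1,C_2$, and with $C_0$ chosen last, consider the following checks.

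- **Check $T_0$.** There is a mixture $H=\sum_{j\le k_0}\pi_j^HN_j$ such that $\mathrm{dist}(N_j,\tilde P_j^W)\le C_1\sqrt{d/n}$ for all $j$, and $d_K(P_n^W,H)\le C_1n^{-1/2}$. Here $H$ ranges over an $n^{-1/2}$-net of mixtures of regular Gaussians with weights at least $\beta$.
- **Check $T_s$, for $s\ge1$.** For every $j$, every $\chi\in\{\psi_j,\ \psi_j\rho_j,\ \psi_j\mathrm{He}_2(\rho_j)\}$, and all polynomials $f,g$ in $x$ of degree at most $s$ with $\tilde Pf^2,\tilde Pg^2\le1$,
$$|(P_n-\tilde P)(\chi fg)|\le C_1\sqrt{d^s/n}.$$
- **Check $T_*$.** For every $W'\supset W$ with $\dim W'\le\dim W+1$, and every orthonormal basis of $W'$, we have $d_K(P_n^{W'},\tilde P^{W'})\le C_1\sqrt{d/n}$.

The estimator of Theorem 1 uses $T_0$, $T_1$ and $T_*$. The estimator of Theorem 2 uses $T_0$ and every $T_s$ with $s\le M$ and $n\ge C_2d^s$, which always includes $T_1$. Each estimator outputs the first candidate that passes its checks, and abstains if there is none.

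The second estimator runs in polynomial time. Check $T_0$ searches a polynomial-size net in bounded dimension, and needs distribution functions at polynomially many points to accuracy $n^{-1/2}$. Check $T_s$ is a generalized eigenvalue problem of size $O(d^s)$, similar to tensor unfolding [13]. Its population entries are explicit Gaussian integrals.

**Step 2 - Validity.** Fix $G\in\mathcal O$, with components $P_i$, and fix a candidate. For a unit vector $u\in\mathbb R^d$, let $f_u$ be one of
$$\mathrm{He}_s(u^\top\xi_j)\quad(1\le s\le2M),\qquad\rho_j\,u^\top\xi_j,\qquad\mathrm{He}_2(\rho_j)\,\mathrm{He}_2(u^\top\xi_j).$$
Lemma 2 gives $\tilde P(\psi_jf_u)=\tilde\pi_j\tilde P_jf_u=0$. For each of these boundedly many families, apply Chebyshev's inequality at a vector $u$ that maximizes $|P_G(\psi_jf_u)|$. With high probability,
$$\sup_u|P_G(\psi_jf_u)|\le\sup_u|(P_n-\tilde P)(\psi_jf_u)|+O(n^{-1/2}).\tag{8}$$
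With probability at least $0.9$, the bounds (8) and the two bounds on $d_K$ hold for all candidates at once. We show that, on this event, a candidate that passes its checks covers $G$.

*Response spread.* The mixture $H$ in $T_0$ has $\sigma/2$-separated components and satisfies $d_K(P_G^W,H)\lesssim n^{-1/2}$. Lemma 3 yields non-empty cells $\mathcal A_j$. Fix $j$ and let $m=|\mathcal A_j|\le M$. Under each $P_i$ with $i\in\mathcal A_j$, the spread of $\rho_j$ is at most
$$\eta\lesssim n^{-1/(4m)}+(d/n)^{1/4}.$$
Moreover, in every cell, each $P_i^W$ is within $O((d/n)^{1/(4k)})$ of the corresponding marginal of $\tilde G$. Lemma 2 therefore gives
$$\sum_{i\in\mathcal A_j}\pi_iP_if_u=P_G(\psi_jf_u)+O(\sqrt{d/n}).\tag{9}$$

*Gate spread.* Let $\delta$ be the largest spread of $u^\top\xi_j$ under $P_i$, over unit vectors $u$ and $i\in\mathcal A_j$. We always have $\delta\lesssim1$.

For $s\le2m$, the polynomial $\mathrm{He}_s(u^\top\xi_j)$ is a bounded combination of products of two polynomials, each of degree at most $m$ and with bounded $L^2(\tilde P)$ norm. If $T_m$ is used, then (8) and (9) show that (2) applies with $\Delta=\sqrt{d^m/n}$. If it is not used, then $d^m/n\gtrsim1$. In both cases, the efficient estimator has
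$$\delta\lesssim\min\{1,d^m/n\}^{1/(4m)}.$$

For the unrestricted estimator, let $W'$ be spanned by $W$ and $(\tilde\Gamma_j^{-1/2}u,0)$. Check $T_*$ gives $d_K(P_G^{W'},\tilde P^{W'})\lesssim\sqrt{d/n}$. Apply Lemma 3 on $W'$. Its cells are the same $\mathcal A_j$, because the marginals $\tilde P_j^W$ are already separated. Hence
$$\delta\lesssim(d/n)^{1/(4m)}.$$

*Slopes.* By $T_1$, (8) and (9),
$$\sum_{i\in\mathcal A_j}\pi_iP_i\big[\mathrm{He}_2(u^\top\xi_j)\mathrm{He}_2(\rho_j)\big]\lesssim\sqrt{d/n}\qquad\text{for all }u.$$
Since $\pi_i\ge\beta$, inequality (5) gives $\|\mathrm{Cov}_i(\xi_j,\rho_j)\|\lesssim(d/n)^{1/4}+\delta\eta$. We also have
$$\mathrm{Cov}_i(\xi_j,\rho_j)=\tilde\nu_j^{-1/2}\,\tilde\Gamma_j^{-1/2}\,\Gamma_i(a_i-\tilde a_j).$$
It follows that
$$\|a_i-\tilde a_j\|\lesssim(d/n)^{1/4}+\delta\,n^{-1/(4m)}.$$
For $m\ge2$, the two bounds on $\delta$ turn the right side into $\varepsilon_m(1)$ and $\varepsilon_m(\infty)$, respectively. Both are non-decreasing in $m$.

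For $m=1$, Lemma 3 and $T_0$ give $|P_i\rho_j|\lesssim\sqrt{d/n}$. Also, $T_1$, (8) and (9) give $|P_i(\rho_ju^\top\xi_j)|\lesssim\sqrt{d/n}$ for all $u$. The covariance, and hence the slope error, is then $O(\sqrt{d/n})$.

*Intercepts and variances.* With $\Delta a=a_i-\tilde a_j$,
$$\sqrt{\tilde\nu_j}\,P_i\rho_j=\Delta a^\top c_i+b_i-\tilde b_j,\qquad\tilde\nu_j\mathrm{Var}_i(\rho_j)=\Delta a^\top\Gamma_i\Delta a+\nu_i.$$
Thus $\|e_i-\tilde e_j\|\lesssim\|\Delta a\|+\eta$, which is below $1/(8B)$ for large $C_0$. Hence $\tilde G$ covers $G$.

**Step 3 - Responsiveness.** Let $P_0=P_{G_0}$ with $G_0\in\mathcal E_B$. By Proposition 1, it suffices to show that a candidate within $O(\sqrt{d/n})$ of $G_0$ passes all its checks with high probability.

The Kullback–Leibler divergence between regular Gaussians is $O(\|\Delta\mu\|^2+\|\Delta\Sigma\|_F^2)$. Comparing the laws with their labels included, we obtain the following bound. On any subspace of dimension $q$, the marginals of $P_0$ and $\tilde P$ have Hellinger distance $O(\sqrt{qd/n})$.

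Together with the uniform bound on $d_K$, this shows that $T_*$ passes. Check $T_0$ passes with a net point near $P_0^W$. For $T_s$, we bound the bias and the sampling error separately. The functions $\chi$ are bounded functions of $w$, and by polarization we may take $f=g$.

*Bias.* By Gaussian hypercontractivity and the weight floor, polynomials of bounded degree satisfy $Pf^8\lesssim(Pf^2)^4$ for $P\in\{P_0,\tilde P\}$. The function $\chi f^2$ depends on a subspace of bounded dimension when $s=1$, and of dimension at most $d+1$ when $s\ge2$. In both cases, the relevant Hellinger distance is $O(\sqrt{d^s/n})$. By Cauchy–Schwarz,
$$|(P_0-\tilde P)(\chi f^2)|\lesssim\sqrt{d^s/n}\,\big(P_0f^4+\tilde Pf^4\big)^{1/2}\lesssim\sqrt{d^s/n}\,\big(P_0f^2+\tilde Pf^2\big).$$
The same bound with $\chi=1$ shows that $P_0f^2\asymp\tilde Pf^2$ when $C_2$ is large. The bias is therefore $O(\sqrt{d^s/n})$.

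*Sampling error.* We use the following case of [15, Theorem 1]. Let $V\in\mathbb R^N$ be centered, with covariance between $I$ and $3I$, and with $\mathbb E\langle V,t\rangle^8\lesssim\|t\|^8$ for all $t$. For $n\ge2N$ independent copies, with probability at least $1-1/N$, the sample covariance has operator-norm error
$$O\Big(n^{-1}\max_i\|V_i\|^2+\sqrt{N/n}\Big).$$
Appending boundedly many independent standard normal coordinates makes the failure probability as small a constant as we need.

Let $\Phi(x)$ be the vector formed by an $L^2(P_0)$-orthonormal basis of the polynomials of degree at most $s$. Its length is $N\asymp d^s$, and $\|\Phi(x)\|^2=\sup\{f(x)^2:P_0f^2\le1\}$. Any such $f$ has bounded norm under the first component of $P_0$. Expand $f$ in the Hermite basis of that component, and use $\mathrm{He}_t(\tau)^2\lesssim(1+\tau^2)^t$ for $t\le s$. This gives $\|\Phi(x)\|^2\lesssim(d+\|x\|^2)^s$. With high probability,
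$$\max_i\|\Phi(X_i)\|^2\lesssim(d+\log n)^s\lesssim\sqrt{nd^s}.$$
Apply the quoted theorem to $V=\pm\sqrt\omega\,\Phi$, with an independent random sign, for $\omega=1$ and for $\omega=2+\chi/\|\chi\|_\infty$. Taking a linear combination gives
$$\|(P_n-P_0)(\chi\Phi\Phi^\top)\|\lesssim\sqrt{d^s/n}.$$
Hence $T_s$ passes for large $C_1$. This proves Theorems 1(b) and 2(b). ∎

## B PROOF OF REMAINING RESULTS

### B.1 Proof of Lemma 2

Let $\phi_l$ be the density of $N_l$. The functions $g\phi_l$, with $g$ a monomial of degree at most $6k$, are linearly independent. To see this, restrict a relation to a generic line and compare growth at infinity. By compactness, their Gram matrix in $L^2(dw)$ has a bounded inverse. Their span therefore contains a function $\psi_j$, with bounded coefficients, such that
$$\int\big(\psi_j-\mathbf 1\{j=l\}\big)\,g\,\phi_l\,dw=0\qquad\text{for all }l\text{ and all polynomials }g\text{ of degree at most }6k.$$

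Now fix $P$ and $f$, and put $g(w)=\mathbb E_P[f\mid w]$. Each affine factor of $f$ is an affine function of $w$ with bounded coefficients, plus a Gaussian variable that is independent of $w$ and has bounded variance. Thus $g$ is a polynomial of degree at most $2k$ with bounded coefficients. Keeping $g$ fixed, define
$$\Psi(\mu,\Sigma)=\int\big(\psi_j-\mathbf 1\{j=l\}\big)\,g\,\phi_{\mu,\Sigma}\,dw.$$
A parameter derivative of $\phi_{\mu,\Sigma}$ of order at most $2k$ equals $\phi_{\mu,\Sigma}$ times a polynomial of degree at most $4k$. Hence $\Psi$ and all its derivatives up to order $2k$ vanish at $N_l$. Its derivatives of order $2k+1$ are bounded on the convex set of regular parameters. Taylor's theorem, applied at the parameters of $P^W$, proves the claim. ∎

### B.2 Proof of Lemma 3

Finite Gaussian mixtures are identifiable. By compactness and the weight floor, as $\Delta\to0$, each $F_i$ approaches some $N_j$ and each $N_j$ is approached, uniformly over the admissible $F$ and $H$. This defines the cells. Let $\omega$ be the largest distance from an $F_i$ to its $N_j$, and put $\Delta'=\Delta+\omega^{2k+1}$.

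For a unit vector $v$, let $U=v^\top\Sigma(N_j)^{-1/2}(w-\mu(N_j))$. For $0\le s\le2k$, integration by parts gives $|(F-H)(\psi_j\mathrm{He}_s(U))|\lesssim\Delta$. By Lemma 2,
$$\sum_{i\in\mathcal A_j}\pi_iF_i\,\mathrm{He}_s(U)=\pi_j^H\,\mathbf 1\{s=0\}+O(\Delta').$$
The case $s=0$ bounds the weights. Applying (2) for every $v$ bounds the means and covariances. For a singleton cell, the cases $s=1,2$ give the linear bound directly. This proves all the claims with $\Delta'$ in place of $\Delta$.

In particular, $\omega^{2k}\lesssim\Delta+\omega^{2k+1}$. Since $\omega$ is small, $\omega^{2k}\lesssim\Delta$, and so $\Delta'\lesssim\Delta$. ∎

### B.3 Proof of Proposition 1

Split the sample into $2k_0-1$ equal batches. Each occurrence of $P_n$ below refers to a batch independent of the current subspace. Write $P_0=\sum_j\pi_jP_j$ for the true law.

Say that $W$ *$\sigma$-separates* a partition of $\{1,\dots,k_0\}$ if the marginals $P_j^W$ from different blocks are at distance at least $\sigma$. We start with the response axis and the partition with one block.

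**Step 1 - Refining the partition.** Suppose that $W$ has bounded dimension, contains the response axis, and $\sigma$-separates a partition into $r<k_0$ blocks. Using two batches, we list boundedly many subspaces containing $W$, each of dimension at most $\dim W+2$. We show that, with high probability, some block has diameter at least $t$ in some listed subspace. Here $t\ll\sigma$ is a small constant, and the implied constants below do not depend on $t$. Such a block splits into two parts at distance at least $t/k_0$. The subspace therefore $(t/k_0)$-separates a partition into $r+1$ blocks.

We list $W$ itself, so we may assume that all blocks have diameter below $t$ in $W$. Fix a block $J$ with $|J|\ge2$. The algorithm enumerates all $\sigma/2$-separated $r$-tuples from a $t$-net of the regular Gaussians on $W$, and all their selectors. By Lemma 2, one selector $\psi$ satisfies, with high probability and for large $C_0$,
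$$P_n(\psi\,\bar z\bar z^\top)=\sum_{j\in J}\pi_jP_j(\bar z\bar z^\top)+O(t)$$
in operator norm. The sum on the right has all eigenvalues of order one. Solving the least-squares equations with the matrix on the left therefore gives a bounded pair $(\bar a,\bar b)$. Its residual $R=y-\bar a^\top x-\bar b$ satisfies
$$\sum_{j\in J}\pi_jP_j[R\cdot(1,x)]=O(t).\tag{10}$$
Branches of the enumeration on which these equations are singular are discarded.

List $W'=W+\mathrm{span}\{(\bar a,0)\}$. We may again assume that all blocks have diameter below $t$ in $W'$. Then the means of $R$ under the $P_j$, $j\in J$, agree up to $O(t)$, and so do the variances. By (10), these means are $O(t)$. Consequently the vectors $\alpha_j=\mathrm{Cov}_j(x,R)=\Gamma_j(a_j-\bar a)$ satisfy
$$\sum_{j\in J}\pi_j\alpha_j=O(t).\tag{11}$$
We also have
$$b_j-\bar b=P_jR-(a_j-\bar a)^\top c_j,\qquad\nu_j=\mathrm{Var}_j(R)-\alpha_j^\top\Gamma_j^{-1}\alpha_j.$$
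The experts in $J$ are thus within $O(t+\max_{j\in J}\|\alpha_j\|)$ of one another. They are $1/B$-separated, so $\max_{j\in J}\|\alpha_j\|\gtrsim1$ when $t$ is small.

On the second batch, enumerate selectors $\psi'$ on $W'$ as before, and numbers $\bar v$ in a $t$-net of a sufficiently large bounded interval. For one choice, Lemma 2 and the Gaussian fourth-moment formula give, with high probability,
$$P_n\big[\psi'\,(R^2-\bar v)\,xx^\top\big]=2\sum_{j\in J}\pi_j\alpha_j\alpha_j^\top+O(t).$$
A top unit eigenvector $u$ of this matrix satisfies $\sum_{j\in J}\pi_j(u^\top\alpha_j)^2\gtrsim1$. By (11), two of the covariances $u^\top\alpha_j=\mathrm{Cov}_j(u^\top x,R)$ then differ by at least a constant. For small $t$, the block $J$ has diameter at least $t$ in $W'+\mathrm{span}\{(u,0)\}$. We list this subspace as well, which proves the claim.

**Step 2 - Recovering the atoms.** Apply Step 1 for $k_0-1$ rounds, each time to every listed subspace. With high probability, the resulting bounded list contains a subspace $W$ that $\sigma$-separates all atoms, for a constant $\sigma>0$.

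For each listed $W$, use the last batch to minimize $d_K(P_n^W,H)$ over an $n^{-1/2}$-grid of mixtures $H$ with $k_0$ regular, $\sigma/2$-separated components and weights at least $\beta$. For the good subspace, $d_K(P_0^W,H)\lesssim n^{-1/2}$ with high probability. All cells in Lemma 3 are singletons, so the components of $H$ are within $O(n^{-1/2})$ of the $P_j^W$.

We fit $H$ on one half of this batch, so that its selectors $\psi_j$ are independent of the other half. On that other half, Lemma 2 gives, with high probability,
$$P_n(\psi_j\,\bar z\bar z^\top)=\pi_jP_j(\bar z\bar z^\top)+O(\sqrt{d/n}).$$
These matrices determine the weights, means and covariances, and hence the atoms, to accuracy $O(\sqrt{d/n})$. Normalize the weights, and keep the resulting measure if it lies in $\mathcal E_{2B}$. For large $C_0$, the measure obtained from the good subspace is kept.

The argument uses boundedly many high-probability events, so the constants can be chosen to give total probability at least $0.95$. The algorithm performs boundedly many matrix computations and grid searches in bounded dimension, so it runs in polynomial time. ∎
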